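# Mixed and Correlated Equilibria in Fisher Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fisher market game, buyers with linear utilities choose which utilities to report. Adsul, Babu, Garg, Mehta and Sohoni showed that with two buyers a mediator cannot improve on the pure Nash equilibria. We determine, up to a constant factor, how badly this fails in larger markets. Allow unequal budgets, and let every buyer value the whole supply at 1. With $m$ buyers, the worst-case ratio between the social welfare of the best correlated equilibrium and that of the best pure Nash equilibrium is $\Theta(m)$. The lower bound is attained even by a mixed Nash equilibrium, and a gap appears already with three buyers. We also give a five-buyer market in which correlation itself is needed: a correlated equilibrium exceeds the welfare of every Nash equilibrium, pure or mixed, by a fixed positive amount, which we do not estimate.

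## 1 Introduction

Fisher's market model dates from 1891 [4]. There is a set $\mathcal B$ of $m$ buyers and a set $\mathcal G$ of divisible goods, with one unit of each. Buyer $i$ has budget $m_i>0$, and her payoff from an allocation $X=[x_{ij}]$ is $u_i(X)=\sum_j u_{ij}x_{ij}$. We say that she *holds* good $j$ if $x_{ij}>0$. Prices $p$ and an allocation $X$ form a market equilibrium if they meet two conditions:

- **Market clearing:** all goods are sold and all budgets are spent.
- **Optimal goods:** each buyer $i$ holds only goods that maximize $u_{ij}/p_j$.

Adsul et al. [1] turned this model into a game by letting each buyer report any utility tuple. For two buyers they found all pure Nash equilibrium strategy profiles (NESPs), and showed that correlated equilibria offer nothing better. The following market has one more buyer.

**Example 1.** Let the budgets be $\langle 10^4,10^4,1\rangle$, and let
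$$u_1=\langle 90,1,19981\rangle,\qquad u_2=\langle 1,90,19981\rangle,\qquad u_3=\langle 10,10,10\rangle .$$
Buyers 1 and 2 report $\langle 10,10,19981\rangle$. Buyer 3 tosses a coin and spends her budget on good 1 or on good 2. We will see that this is a mixed Nash equilibrium. It gives buyer 3 a payoff of $1$, whereas no NESP gives her more than $4/5$.

If buyer 3 were known to buy good 1, buyer 1 would bid up its price in order to take more of it. Against the coin, she always pays the higher price but gains only half of the time. Buyer 3 cannot imitate the coin by reporting indifference between the two goods, because the slightest price increase would then drive her away. How large can this effect be? And can a mediator achieve something that private coins cannot?

**Related work.** The closest result is the two-buyer theorem of [1]. That paper remarks that an unpublished manuscript, which we have not seen, extends it to general markets. One reading does extend: no distribution over outcomes Pareto dominates the truthful payoff, which is a NESP payoff. For two buyers more is true, namely that every correlated equilibrium is weakly dominated by some NESP. It is this property that we show to fail.

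Later work on the game studies symmetric equilibria [9], the gain from a single misreport [7], and the price of anarchy [5, 6]. These results do not compare randomized equilibria with the best pure one. In the related trading post game, Brânzei, Gkatzelis and Mehta [6] show that all Nash equilibria are pure.

Correlated equilibria are due to Aumann [3]. Ashlagi, Monderer and Tennenholtz [2] introduced the *mediation value*, which compares the best correlated equilibrium with the best mixed Nash equilibrium. Rudov, Sandomirskiy and Yariv [10] show that in generic games correlation improves a given equilibrium in which more than two players mix. Our task is to beat all equilibria of a market at once.

Two ingredients come from [1]: the trade-off faced by a price-setting buyer, seen in its example of an asymmetric NESP, and the perturbation of prices along alternating paths.

**Our contributions.** As in [1, Section 3], utilities and reports are positive. A buyer's *share* is her payoff divided by $\sum_j u_{ij}$, and *social welfare* is the sum of the shares. Section 3 gives a necessary condition for NESPs, and Section 4 gives a way to build correlated equilibria. Section 5 derives the main results:

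- With three buyers, a mixed Nash equilibrium can have higher social welfare than every NESP (Theorem 11).
- With $m$ buyers, a mixed Nash equilibrium can have social welfare $\Omega(m)$ while every NESP has social welfare $O(1)$. No correlated equilibrium can beat the NESPs by a factor above $m$ (Theorem 12 and Corollary 13).
- With five buyers, the mediation value in the sense of [2] can exceed 1 (Theorem 14).

The linear gap is measured against pure equilibria, the benchmark of [1], and it uses very unequal budgets.

## 2 The Fisher Market Game

Let $M=\sum_i m_i$, and write $p(J)=\sum_{j\in J}p_j$. A strategy of buyer $i$ is a positive tuple $s_i$. A profile $S$ is treated as a profile of utilities. Its equilibrium prices are unique, and its equilibrium allocations are the maximizers of $\sum_i m_i\log(s_i\cdot x_i)$ [8]. Good $j$ is *tight* for buyer $i$ if it maximizes $s_{ij}/p_j$.

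Following [1], the game selects an equilibrium allocation that maximizes the product of the true payoffs. An equilibrium allocation is *conflict-free* if it is simultaneously best for all buyers among the equilibrium allocations. If one exists, its payoffs are the selected ones. Scaling a buyer's true utility tuple does not affect anyone's incentives. Every market has a NESP [1, Section 3.2].

**Definition 2.** A *correlated equilibrium* is a distribution over profiles such that no buyer gains in expectation by replacing her report with a measurable function of it. It is a *mixed Nash equilibrium* if the reports are independent, and a NESP if they are deterministic. Let $V(m)$ be the supremum, over markets with $m$ buyers, of
$$\frac{\sup\{\text{expected social welfare of a correlated equilibrium}\}}{\sup\{\text{social welfare of a NESP}\}} .$$

**Proposition 3.** *In every correlated equilibrium, buyer $i$ has expected share at least $m_i/M$. Moreover $V(m)\le m$ and $V(2)=1$.*

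*Proof.* A truthful buyer receives an optimal bundle, and she can afford the fraction $m_i/M$ of every good. This gives the first claim (compare [6]). So the social welfare of every equilibrium lies between $1$ and $m$.

For two buyers, [1, Sections 4.2 and 4.4] shows that every allocation is weakly dominated by a point of a concave curve of Pareto optimal payoffs. It also shows that the NESP payoffs form the arc of this curve between the profiles $(u_1,u_1)$ and $(u_2,u_2)$. At $(u_i,u_i)$ buyer $i$ has share exactly $m_i/M$. By concavity and the first claim, every correlated equilibrium is weakly dominated by a point of the arc. ∎

## 3 Nash Equilibria: A Necessary Condition

### 3.1 Attainable Outcomes

**Definition 4.** Fix the reports of all buyers except $i$. A pair $(p,X)$ with $p>0$ is *attainable* for $i$ if the market clears and every other buyer holds only tight goods.

The next lemma does the work of the conflict removal procedure of [1]. It also holds when the other buyers' reports are only nonnegative and nonzero.

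**Lemma 5.** *Let $(p,X)$ be attainable for $i$, let $U=u_i(X)$, and let $\varepsilon>0$. If $i$ reports $p+\varepsilon u_i$, then every equilibrium allocation gives her at least $U-\varepsilon U^2/m_i$. Hence at a NESP no attainable outcome gives her more than her payoff.*

*Proof.* The pair $(p,X)$ is an equilibrium when $i$ reports $p$, so $X$ maximizes the corresponding objective $F$ of [8]. Let $X'$ be an equilibrium allocation when she reports $p+\varepsilon u_i$, and let $U'=u_i(X')$. Then $X'$ maximizes
$$F+m_i\log\Big(1+\varepsilon\,\frac{u_i\cdot x_i}{p\cdot x_i}\Big).$$
Since $F(X')\le F(X)$, we get $U'/(p\cdot x_i')\ge U/m_i$. She can afford the fraction $m_i/M$ of every good, so $p\cdot x_i'+\varepsilon U'\ge m_i$. Together these give $U'\ge U/(1+\varepsilon U/m_i)\ge U-\varepsilon U^2/m_i$. ∎

### 3.2 Price Perturbation

Fix a NESP with prices $p$ and selected allocation $X$. Call $\lambda_{ij}=u_{ij}/p_j$ the *rate* of good $j$ for buyer $i$.

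**Lemma 6.** *Suppose that $x_{ij}<1$, $x_{ik}>0$ and $\lambda_{ij}>\lambda_{ik}$. Let $B$ be the total budget of the buyers other than $i$ who hold $j$. Let $\sigma$ be the money that $i$ spends on goods of rate at least $\lambda_{ij}$. Then*
$$\frac{\lambda_{ij}}{1+\sigma/B}\ \le\ \frac{\lambda_{ik}}{1+p_kx_{ik}/(M-m_i)}\ \le\ \lambda_{ik}. \tag{1}$$

*Proof.* The idea is to raise the prices of a set of goods containing $j$ and lower those of a set containing $k$, so that only these two entries of the bundle of $i$ change (details are in the Appendix). ∎

The quantity $B$ counts the *entire* budgets of the other holders, however little they spend on $j$. Thus, in a pure profile, a buyer cannot make herself a smaller target by spreading her money.

**Corollary 7.** *Let buyers $i,i'$ have equal budgets and equal utilities on a set $J$ of goods. Suppose that each of them holds a good of rate at most $\beta$, and holds no good outside $J$ of rate above $\beta$. Then $\lambda_{ij}\le2\beta$ for all $j\in J$.*

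*Proof.* If $i'$ holds $j\in J$, then Lemma 6 for $i$, with $B\ge m_{i'}\ge\sigma$, gives $\lambda_{ij}\le 2\beta$. The same is true with the buyers exchanged. So $i$ holds no good of rate above $2\beta$. If some $j\in J$ had such a rate, Lemma 6 would apply with $\sigma=0$ and give $\lambda_{ij}\le\beta$, a contradiction. ∎

## 4 Correlated Equilibria: A Construction

Fix positive *list prices* $\bar p$ with total $M$. The *weight* of good $j$ for buyer $i$ is $w_{ij}=u_{ij}/\bar p_j$. At prices $p$, the *markup* of $j$ is $q_j=p_j/\bar p_j$, so that $\lambda_{ij}=w_{ij}/q_j$.

Some buyers are designated *raiders*, and some of the others *owners*. Each owner has exactly one good of weight above 1, called her *spoke*. All other weights are at most 1.

**Definition 8.** A *state* $\omega$ assigns distinct *targets* $a(h)\in\mathcal G$ to the raiders $h$. In the profile $S^\omega$, a raider reports $101\bar p_j$ for her target and $\bar p_j$ for every other good. All other buyers report $\bar p$. The state is *admissible* if some allocation $X^\omega$ clears the market at prices $\bar p$ and satisfies:

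- each raider holds only her target;
- each owner holds all of her spoke that is not held by a raider;
- nobody holds a good of weight below 1.

For an admissible state, $(\bar p,X^\omega)$ is an equilibrium of $S^\omega$. The raiders have the same bundles in all equilibrium allocations, so $X^\omega$ is conflict-free and determines the payoffs.

Now fix a buyer $i$ and a report $s_i$. In each admissible state $\omega$, let $i$ deviate to $s_i$. Let $g(\omega)$ be her gain, and let $q$ be the resulting markups. Put
$$\theta=\min_jq_j\le1,\qquad \pi_j(\omega)=\frac{q_j}{\theta},\qquad \Delta(\omega)=\sum_j\bar p_j\big(\pi_j(\omega)-1\big)=M\Big(\frac1\theta-1\Big).$$
Let $\mu_i$ be the fraction of all money that belongs to non-raiders other than $i$. Let $\hat w_{ij}=\max(1,w_{ij})$ and $\kappa=1.01$.

**Lemma 9.** *For each admissible state $\omega$, with targets $a(h)$, there are numbers $d_h$, one for each raider $h\ne i$, such that*
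$$g(\omega)\le-\mu_i\Delta(\omega)+\sum_{h\ne i}\hat w_{i,a(h)}\,m_h\,d_h, \tag{2}$$
$$d_h\le\kappa\big(\pi_{a(h)}(\omega)-1\big), \tag{3}$$
$$d_h\le\kappa\Big(\frac{\Delta(\omega)}{m_i}+\pi_{a(h)}(\omega')-1\Big)\quad\text{for every admissible }\omega'. \tag{4}$$

*Proof.* The number $d_h$ is the fraction of her bundle of the target that raider $h$ loses. Inequality (4) says that a fixed report cannot cheaply raise a price only in the states where a raider is present (details are in the Appendix). ∎

**Corollary 10.** *Let $\omega$ be a random admissible state. Let $D$ be the total budget of the raiders, and let $\ell_j$ be the expected fraction of good $j$ that they hold in $X^\omega$. Then the distribution of $S^\omega$ is a correlated equilibrium provided that*

*(i) $\kappa m_h\le\mu_i\,\bar p_{a(h)}$ always holds for distinct raiders $i,h$, and*

*(ii) $\kappa\big(\frac{D}{m_i}\max_j\hat w_{ij}+\max_j\hat w_{ij}\ell_j\big)\le\mu_i$ for every non-raider $i$.*

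*Proof.* For a raider, (2), (3) and (i) give $g(\omega)\le0$ in every state. A non-raider always receives the same recommendation, so it suffices to show $\mathbb Eg\le0$. Let $\omega^*$ minimize $\Delta$. By (2) and (4),
$$\mathbb Eg\le\Big(-\mu_i+\frac{\kappa D}{m_i}\max_j\hat w_{ij}\Big)\mathbb E\Delta+\kappa\sum_j\hat w_{ij}\ell_j\,\bar p_j\big(\pi_j(\omega^*)-1\big).$$
The last sum is at most $\max_j\hat w_{ij}\ell_j\cdot\Delta(\omega^*)$, and $\Delta(\omega^*)\le\mathbb E\Delta$. Now apply (ii). ∎

## 5 Markets with More Than Two Buyers

### 5.1 Three Buyers

**Theorem 11.** *The market of Example 1 has a mixed Nash equilibrium in which buyer 3 has payoff $1$, while every NESP gives her at most $4/5$. This equilibrium has higher social welfare than every NESP. In particular $V(3)>1$.*

*Proof.* Take $\bar p=\langle10,10,19981\rangle$. Buyers 1 and 2 are owners, with weight 9 on goods 1 and 2 respectively. Buyer 3 is a raider who targets each of these goods with probability $1/2$. Both states are admissible, with the owners spending their remaining money on good 3. Condition (i) is vacuous, and (ii) reads $1.01\,(9/10^4+9/20)\le10^4/20001$, which is true. Only one buyer randomizes, so this is a mixed Nash equilibrium. It gives buyer 3 payoff 1.

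Now fix a NESP. Both owners have rate $\lambda=19981/p_3>0.99$ for good 3.

First, each owner holds good 3. Otherwise she holds a good of price at least $5000$, and hence of rate at most $0.018$. In Lemma 6 with $j=3$ we have $\sigma\le91/\lambda<p_3\le B$. This gives $\lambda\le0.036$, a contradiction.

Lemma 6 with $j=3$ and $B\ge10^4\ge\sigma$ now shows that every good held by an owner has rate at least $\lambda/2>0.49$ for her. A good held only by buyer 3 costs at most 1. Hence $p_1,p_2<200$. It follows that $\lambda<1.02$, and that each owner spends more than $9600$ on good 3.

Suppose that buyer 3 holds good 1 and $p_1\le12.5$. Apply Lemma 6 to buyer 1 with $j=1$ and $k=3$. Here $\lambda_{11}\ge7.2$, $\sigma\le91/7.2$ and $B\ge1$. The left side of (1) exceeds $0.527$. The middle term is below $1.02/(1+9600/10001)<0.521$, a contradiction. Good 2 is symmetric. So every good held by buyer 3 costs more than $12.5$, and her payoff is at most $4/5$.

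In the mixed equilibrium, the owners' total payoff is only 9 below the largest feasible total. So its social welfare exceeds that of any NESP by at least $0.2/30-9/20072>0$. ∎

### 5.2 A Linear Gap

A raider who hides among $A$ goods keeps their prices down by a factor of about $\sqrt A$. We use these low prices as the outside option of a second, much poorer group of owners, and repeat. Doubling $A$ at each level doubles the gap, while the number of buyers stays proportional to the last $A$.

**Theorem 12.** *For all integers $L,N\ge1$ there is a market with $N$ buyers, called observers, and at most $49\cdot2^L$ other buyers, such that:*

*(a) some mixed Nash equilibrium gives every observer a share of at least $1-2^{-L-1}$;*

*(b) every NESP gives every observer a share of at most $2^{3-L}$, and gives the other buyers a total share of at most $2$.*

**The market.** Put
$$r_t=2^{t-3},\qquad A_t=12\cdot2^t,\qquad\delta=2^{-L-1}.$$
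The goods are *hubs* and spokes. Each level $t=0,\dots,L-1$ has one hub, of list price $H_t$. Level $L$ has $N$ hubs of list price 1, and we put $H_L=N$. Each of these $N$ hubs has its own observer, with budget 1.

For $t=L,L-1,\dots,1$, level $t$ also contains:

- two raiders, each with budget $e_t=2^tH_t$;
- for each raider, $A_t$ spokes of list price $P_t=10e_t$, which we call her spokes;
- for each spoke, an owner with budget $A_tP_t$.

For $t\ge2$ we set $H_{t-1}=2A_t^2P_t$, the total budget of the owners of level $t$.

Let $T$ be the total budget of all raiders, owners and observers, and set $H_0=8A_LT/\delta$. Let $M$ be the total list price. Finally, add two *large buyers*, each with budget $(M-T)/2\ge M/3$. The utilities are $u_{ij}=w_{ij}\bar p_j$, with the following weights.

| Buyer | Weights |
|---|---|
| large buyer | $1$ on every good |
| raider of level $t$ | $1$ on her spokes and on the hubs of level $t$; $\delta$ elsewhere |
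| owner of level $t$ | $A_t$ on her spoke; $1$ on the hub of level $t-1$; $\delta$ elsewhere |
| observer | $1$ on her hub; $\delta/M$ elsewhere |

The number of non-observers is $2+2L+48(2^L-1)\le49\cdot2^L$.

*Proof of (a).* Each raider independently targets a uniformly random one of her spokes. Every such state is admissible. A raider buys a tenth of her target. An owner of level $t$ buys the rest of her spoke and spends her remaining money on the hub of level $t-1$, which is large enough. Each observer buys her hub, and the large buyers split what is left. An observer's payoff is 1 and her utility for the whole supply is at most $1+\delta$, so her share is at least $1-\delta$.

Consider a deviation by buyer $i$. We have $\mu_i\ge1/3$. Targets are distinct and $m_h=\bar p_{a(h)}/10$. So by (3), the terms of the sum in (2) with $\hat w_{i,a(h)}=1$ total at most $\kappa\Delta(\omega)/10$. If $i$ is not an owner, this gives $g(\omega)\le0$ in every state.

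Let $i$ be an owner of level $t$ with spoke $a$. Let $\chi(\omega)$ indicate that $a$ is a target, so that $\mathbb E\chi=1/A_t$. Let $\omega^*$ minimize $\Delta$. Since $m_i=A_tP_t$, inequality (4) bounds the one remaining term of (2) by
$$\chi(\omega)\,\kappa A_te_t\Big(\frac{\Delta(\omega)}{A_tP_t}+\frac{\Delta(\omega^*)}{P_t}\Big)\le\frac{\kappa}{10}\Delta(\omega)+\frac{\kappa}{10}A_t\,\chi(\omega)\Delta(\omega^*).$$
Hence $\mathbb Eg\le(-\frac13+\frac{3\kappa}{10})\,\mathbb E\Delta\le0$. The reports are independent, so this is a mixed Nash equilibrium. ∎

*Proof of (b).* Fix a NESP. A large buyer spends at least $M/3$ on a bundle whose list price is at most $M$. So she holds a good of rate at most 3. Corollary 7, with $J=\mathcal G$ and $\beta=4$, shows that every markup is at least $1/8=r_0$. Consequently,
$$\text{a good of weight at most }\delta\text{ has rate at most }8\delta=\frac1{2r_L}. \tag{5}$$

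We show by induction on $t$ that every hub of level $t$ has markup at least $r_t$. The case $t=0$ is done. Let $t\ge1$.

*Step 1: a spoke $a$ of level $t$ that is held by a raider of level $t$ has $q_a\ge2r_t$.* Suppose that $q_a<2r_t=4r_{t-1}$, and consider the owner of $a$. Her budget exceeds the price of $a$, so she holds some other good. By the induction hypothesis and (5), all goods other than $a$ have rate at most $1/r_{t-1}$ for her. The rate $A_t/q_a$ of $a$ is larger than this. Apply Lemma 6 with $j=a$, $\sigma\le q_aP_t$ and $B\ge P_t/10$. It gives
$$A_t\le\frac{q_a(1+10q_a)}{r_{t-1}}<4(1+20r_t)=4+10\cdot2^t\le A_t,$$
a contradiction.

*Step 2: the hubs of level $t$.* Let $J$ be the set of these hubs, and let $\beta=1/(2r_t)$. By Step 1 and (5), a raider of level $t$ holds no good outside $J$ of rate above $\beta$. She does hold a good of rate at most $\beta$. Otherwise she would hold only goods of $J$ with markup below $2r_t$, and their total price is less than $2r_tH_t<e_t$. Corollary 7, applied to the two raiders, gives $q_j\ge r_t$ for all $j\in J$. This completes the induction.

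All rates of an observer are therefore at most $1/r_L=2^{3-L}$. Her budget is 1 and her utility for the whole supply is at least 1, so her share is at most $2^{3-L}$.

A raider or owner $i$ has payoff at most $8A_Lm_i$, and her utility for the whole supply is at least $\delta M$. So these buyers have total share at most $8A_LT/(\delta M)\le1$. The two large buyers have equal utility tuples, so their total share is at most 1. ∎

**Corollary 13.** *For all $m\ge2$ we have $m/5000\le V(m)\le m$. The lower bound holds even if only mixed Nash equilibria are allowed in the numerator of $V(m)$.*

*Proof.* The upper bound is Proposition 3. The lower bound is trivial for $m<200$. Otherwise choose $L$ with $m/200<2^L\le m/100$, and choose $N$ so that the market has $m$ buyers. Then $N\ge m/2$. The equilibrium in (a) has social welfare at least $3m/8$. By (b), every NESP has social welfare at most $2+8N/2^L\le1602$. ∎

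### 5.3 Correlation versus Mixing

The equilibria above need only private coins. In the next market, two raiders must take turns on two spokes, and neither spoke has room for both of them.

**Theorem 14.** *Consider the following market with five buyers and three goods.*

| Buyer | Budget | Utility tuple |
|---|---|---|
| 1 | $2000$ | $\langle23,1,5982\rangle$ |
| 2 | $2000$ | $\langle1,23,5982\rangle$ |
| 3 | $18$ | $\langle23,23,5960\rangle$ |
| 4 | $4$ | $\langle23,23,5960\rangle$ |
| 5 | $2000$ | $\langle20,20,5982\rangle$ |

*It has a correlated equilibrium that is supported on two profiles and has a Pareto optimal payoff. For some $\eta>0$, the social welfare of this equilibrium exceeds that of every mixed Nash equilibrium by at least $\eta$.*

*Proof.* Take $\bar p=\langle20,20,5982\rangle$. Buyers 1 and 2 are owners, with weight $1.15$ on goods 1 and 2 respectively. Buyers 3 and 4 are raiders; to fit Section 4, scale their tuples by $20/23$. The mediator sends one raider to good 1 and the other to good 2, in a uniformly random order. Both states are admissible, with buyer 5 holding only good 3. Corollary 10 applies because
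$$1.01\cdot\frac{18}{20}\le\frac{6000}{6022}\qquad\text{and}\qquad1.01\cdot1.15\,\Big(\frac{22}{2000}+\frac{11}{20}\Big)\le\frac{4000}{6022}.$$

Return to the unscaled tuples. The social welfare of an allocation is
$$\frac1{6006}\sum_{i=1}^5u_i(X)-\Big(\frac1{6006}-\frac1{6022}\Big)u_5(X). \tag{6}$$
We always have $\sum_iu_i(X)\le6028$. Equality holds exactly when good 3 is held only by buyers $1,2,5$, and each good $i\in\{1,2\}$ is held only by buyer $i$ and the raiders. Call such an allocation *efficient*. By Proposition 3, every correlated equilibrium has $\mathbb Eu_5\ge2000$.

Our equilibrium is efficient and has $u_5=2000$. So its payoff is Pareto optimal, and it maximizes the expectation of (6) among correlated equilibria. It remains to show that mixed Nash equilibria cannot approach this value. The proof has three steps (details are in the Appendix).

1. In a limit of such equilibria, the prices equal $\bar p$ almost surely.
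2. Each raider then has a single tight good, and independence forces buyer 3 to use the same spoke almost surely.
3. The owner of that spoke gains by raising its price. ∎

## 6 Conclusion

That mediation does not help in the Fisher market game is a fact about two buyers. It fails for three. For $m$ buyers the pure equilibria can lose a factor $\Theta(m)$ in social welfare against randomized ones, which is the largest possible order. So even a complete characterization of the NESPs, which [1] asks for, would not describe the payoffs that strategic buyers can sustain.

Two questions remain. Measured against mixed rather than pure equilibria, we know only that the mediation value can exceed 1 and is at most $m$. Is it unbounded? Also, our construction relies on very unequal budgets. How large is the gap when all budgets are equal?

## Appendix: Proofs

**Proof of Lemma 6**

Define a directed graph on the goods. It has an arc $l\to l'$ whenever some buyer $h\ne i$ holds $l$ and has $l'$ tight. To *push* a small amount of money along a path means that, on each arc, such a buyer moves this amount from $l$ to $l'$. Let $R$ be the set of goods reachable from $j$, and let $Q$ be the set of goods from which $k$ is reachable. Thus $j\in R$ and $k\in Q$.

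Suppose that $i$ holds some $l\in R$ with $\lambda_{il}<\lambda_{ij}$. Push money from $j$ to $l$, and let $i$ move the same amount from $l$ to $j$. This outcome is attainable and better for $i$, contrary to Lemma 5. Hence $i$ spends at most $\sigma$ in $R$. Also $k\notin R$, so $R\cap Q=\emptyset$.

Let $f_l=p_l(1-x_{il})$ be the money that the other buyers spend on $l$. For a small $\alpha>0$, multiply the prices in $R$ by $1+\alpha/p(R)$ and the prices in $Q$ by $1-\alpha/p(Q)$. The new prices $p'$ still sum to $M$. Change the spending as follows.

- For each $l\in R\setminus\{j\}$, push $\alpha f_l/p(R)$ from $j$ to $l$. These paths lie in $R$.
- For each $l\in Q\setminus\{k\}$, push $\alpha f_l/p(Q)$ from $l$ to $k$. These paths lie in $Q$.

Give buyer $i$ whatever the others do not buy. Her quantity of every good other than $j$ and $k$ is unchanged. Her quantity of $j$ rises by $\alpha f(R)/(p(R)p'_j)$, and her quantity of $k$ falls by $\alpha f(Q)/(p(Q)p'_k)$. For small $\alpha$ all quantities are nonnegative, and all budgets are spent.

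We check that every buyer $h\ne i$ still holds only tight goods when $\alpha$ is small.

- If $h$ held a good in $R$, then all her tight goods lie in $R$. Their prices change by a common factor, so they remain tight.
- If $h$ had a tight good in $Q$, then she holds only goods of $Q$ that were tight, both before and after the pushes. These remain tight.
- Otherwise her goods keep their prices, and none of her tight goods becomes cheaper.

So the new outcome is attainable. By Lemma 5 it is no better for $i$. Letting $\alpha\to0$ gives
$$\lambda_{ij}\frac{f(R)}{p(R)}\le\lambda_{ik}\frac{f(Q)}{p(Q)}.$$
The other holders of $j$ spend their whole budgets in $R$. So $f(R)\ge B$, while $p(R)\le f(R)+\sigma$. Also $f(Q)\le M-m_i$ and $p(Q)\ge f(Q)+p_kx_{ik}$. These bounds give (1). ∎

**Proof of Lemma 9**

Let $(p,X)$ be the outcome of the deviation in state $\omega$. A non-raider other than $i$ holds only goods with $\pi_j=1$. A raider $h\neq i$ holds only her target and goods with $\pi_j=1$. If $\pi_{a(h)}<101$, she holds only her target. Define
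$$d_h=1-\frac{\bar p_{a(h)}\,x_{h,a(h)}}{m_h}.$$

*Inequality (2).* Let $v_h=\bar p\cdot x_h$, so that $\sum_hv_h=M$. A non-raider $h\ne i$ has $v_h=m_h/\theta=m_h(1+\Delta/M)$. A raider $h\ne i$ has $v_h\ge m_h(1-d_h)$. Therefore
$$v_i\le m_i-\mu_i\Delta+\sum_{h\ne i}m_hd_h,$$
where the sum is over raiders. If $i$ is not an owner, then $u_i(X)\le v_i$ and $u_i(X^\omega)=m_i$, and (2) follows.

If $i$ is an owner with spoke $a$, then
$$u_i(X)\le v_i+(w_{ia}-1)\bar p_ax_{ia},\qquad u_i(X^\omega)=m_i+(w_{ia}-1)\bar p_ax^\omega_{ia}.$$
The difference $\bar p_a(x_{ia}-x_{ia}^\omega)$ is at most $m_hd_h$ if $a$ is the target of a raider $h$. It is at most $0$ if $a$ is not a target. Again (2) follows.

*Inequality (3).* Let $a=a(h)$. If $\pi_a<101$, then $d_h=1-1/q_a\le1-1/\pi_a$, because $\theta\le1$. If $\pi_a\ge101$, then $d_h\le1\le\kappa(1-1/\pi_a)$. In both cases
$$d_h\le\kappa(1-1/\pi_a), \tag{7}$$
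which implies (3).

*Inequality (4).* We may assume that $d_h>0$. Then $\pi_a>1$ and $x_{ha}<m_h/\bar p_a\le1$. No buyer other than $h$ and $i$ can hold $a$, so $i$ holds it.

Let $z_j=s_{ij}/\bar p_j$ and $\gamma=\min_j\pi_j/z_j$. Then $\pi_j\ge\gamma z_j$, with equality for the goods that $i$ holds. Use primes for the same quantities in state $\omega'$, and put $\rho=\max(1,\gamma/\gamma')$. We have $\pi_a=\gamma z_a\le\rho\pi'_a$, and so
$$1-\frac1{\pi_a}\le(\rho-1)+(\pi_a'-1).$$
By (7), it remains to show that $\rho-1\le\Delta(\omega)/m_i$. Assume that $\rho>1$, and let $J$ be the set of goods that $i$ holds in state $\omega'$. For $j\in J$ we have $\pi_j\ge\gamma z_j=\rho\pi_j'$. Hence
$$\Delta(\omega)\ge\sum_{j\in J}\bar p_j(\rho\pi'_j-1)\ge(\rho-1)\sum_{j\in J}\bar p_j\pi'_j\ge(\rho-1)\,p'(J)\ge(\rho-1)\,m_i. \qquad ∎$$

**Proof of Theorem 14 (continued)**

Suppose that the social welfare of a sequence of mixed Nash equilibria tends to that of our correlated equilibrium. By (6), $\mathbb E\sum_iu_i\to6028$ and $\mathbb Eu_5\to2000$.

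Normalize each report to have sum 1. The random triple $(S,p,X)$ of profile, prices and selected allocation then lies in a compact set. This is the set of nonnegative triples that clear the market and satisfy
$$x_{hj}\,(s_{hj}p_l-s_{hl}p_j)\ge0\qquad\text{for all }h,j,l. \tag{8}$$
Pass to a weakly convergent subsequence, and from now on let $(S,p,X)$ have the limit distribution. The reports are still independent, although they may have zero entries. The allocation $X$ is almost surely efficient, and $\mathbb Eu_5(X)=2000$.

For a positive report $s$, let $\varphi_i^s(s_{-i})$ be the least payoff of $i$ over the equilibrium allocations of $(s,s_{-i})$. When one report is positive, (8) forces all prices to be positive, so the triples above are market equilibria. By compactness, $\varphi_i^s$ is lower semicontinuous. It is also bounded. The Nash condition therefore passes to the limit in the form
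$$\mathbb E\,\varphi_i^s(s_{-i})\le\mathbb E\,u_i(X)\qquad\text{for all }i\text{ and all }s>0. \tag{9}$$

*Step 1: $p=\bar p$ almost surely.* If buyer 5 reports $\bar p$, her payoff is $2000/\theta$, where $\theta\le1$ is the least resulting markup. By (9), $\theta=1$ almost surely. So the profile $(\bar p,s_{-5})$ almost surely has an equilibrium $(\bar p,Y)$.

We compare it with $(p,X)$ by the usual gross substitutes argument (compare [6, Lemma 3.4]). Suppose that $p_3\le\bar p_3$ and $p\ne\bar p$. Then $J=\{j:p_j\le\bar p_j\}$ contains good 3, and $p(J)<\bar p(J)$. If a buyer $h\ne5$ held $j\in J$ in $Y$ and $l\notin J$ in $X$, we would have $s_{hj}>0$ and
$$s_{hl}p_j\ge s_{hj}p_l>s_{hj}\bar p_l\ge s_{hl}\bar p_j\ge s_{hl}p_j,$$
which is impossible. So every such buyer who spends in $J$ under $Y$ spends only in $J$ under $X$. Buyer 5 also spends only in $J$ under $X$, by efficiency. Thus $p(J)\ge\bar p(J)$, a contradiction.

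Hence, almost surely, either $p=\bar p$ or $p_3>\bar p_3$. Since $u_5(X)=2000\,\bar p_3/p_3$ has mean 2000, we conclude that $p=\bar p$ almost surely.

*Step 2: buyer 3 always uses the same spoke.* For an owner $i$, put
$$G_i^\varepsilon=\varphi_i^{\,\bar p+\varepsilon u_i}(s_{-i})-u_i(X).$$
By (9), $\mathbb EG_i^\varepsilon\le0$. By Lemma 5, $G^\varepsilon_i\ge-C\varepsilon$ for a constant $C$. The same lemma gives $\liminf_{\varepsilon\to0}G_i^\varepsilon>0$ whenever $i$ has a better attainable outcome at prices $\bar p$. By Fatou's lemma, this event has probability zero.

By efficiency, the raiders hold only spokes, and both owners hold good 3. Suppose that a raider $h$ holds the spoke $i\in\{1,2\}$ and has another tight good. Let $i'$ be the other spoke. There are three cases.

- Good 3 is tight for $h$. Then $h$ can move money from $i$ to 3, while owner $i$ moves money from 3 to $i$. This benefits owner $i$.
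- Good $i'$ is tight for $h$, and owner $i'$ holds it. Then $h$ can move money from $i$ to $i'$, owner $i'$ from $i'$ to 3, and owner $i$ from 3 to $i$. This benefits owner $i$.
- Good $i'$ is tight for $h$, and the raiders hold all of it. Its price is $20>18$, so both raiders hold it. They spend only 2 on good $i$, so owner $i$ holds good $i$. The previous case applies with $i$ and $i'$ exchanged.

So, almost surely, each raider has exactly one tight good. It is a spoke, and it depends only on her own report. The two raiders cannot use the same spoke, since $18+4>20$. By independence, each raider's spoke is almost surely constant. By symmetry, assume that buyer 3 uses good 1 and buyer 4 uses good 2.

*Step 3: buyer 1 gains by deviating.* Fix a realization with these properties, and let buyer 1 report $\bar p+\varepsilon u_1$. Put
$$1+\tau=\frac{1+1.15\,\varepsilon}{1+\varepsilon},\qquad\theta=\frac{6022}{6022+20\tau},\qquad p^\varepsilon=\theta\,\langle20(1+\tau),\,20,\,5982\rangle .$$
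For all sufficiently small $\varepsilon$, the tight goods at $p^\varepsilon$ are as follows.

- Buyer 1 has exactly goods 1 and 3 tight.
- Buyer 3 has only good 1 tight.
- Buyers 2, 4 and 5 keep the goods they held in $X$ tight, and do not have good 1 tight.

The market clears at $p^\varepsilon$ with every buyer holding the same goods as in $X$. So $p^\varepsilon$ is the equilibrium price vector. In every equilibrium allocation, buyer 1 gets the fraction $1-18/p_1^\varepsilon$ of good 1 and spends $2018-p_1^\varepsilon$ on good 3, at markup $\theta\le1$. Her payoff is therefore at least $\psi(p_1^\varepsilon)$, where
$$\psi(y)=23\Big(1-\frac{18}{y}\Big)+2018-y .$$
We have $\psi(20)=u_1(X)$ and $\psi'(20)=414/400-1>0$. Also $p_1^\varepsilon$ equals 20 at $\varepsilon=0$ and has positive derivative there. Hence $\liminf_{\varepsilon\to0}G_1^\varepsilon/\varepsilon>0$ almost surely. Since $G_1^\varepsilon/\varepsilon\ge-C$, Fatou's lemma gives $\mathbb EG_1^\varepsilon>0$ for small $\varepsilon$. This contradicts (9). ∎
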